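# A short analysis of adaptive sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adaptive sampling estimates the sum of a list of bounded nonnegative numbers, not all zero, by drawing random entries until their total reaches a threshold. Lynch proved that any prescribed relative error and confidence can be attained with a threshold that is a constant multiple of the bound on the entries. We reprove this theorem by comparing the probability of each run of the algorithm with its probability under biased draws. The proof needs no moments, tail inequalities or stopping theorems, and it involves neither rounding nor the overshoot of the threshold. The resulting constant is less than half of the one given by Lynch's argument. His bounds on cost and variance, which the proof does not use, are recovered separately.

*Keywords:* Query size estimation; Sequential sampling; Likelihood ratio

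## 1. Introduction

Suppose that the answer to a database query is split into $n$ parts, of sizes $a_1,\dots,a_n$, and that a bound $b$ on these sizes is known. We wish to approximate $A=\sum_i a_i$, assumed positive, while examining few parts. Given $\varepsilon>0$ and $0\le p<1$, the goal is an estimate that lies within $\varepsilon A$ of $A$ with probability at least $p$.

The method of Lipton and Naughton [6,7] samples parts until their sizes add up to at least $cb$, and then multiplies the sample average by $n$. Its analysis must allow for the fact that the number of samples depends on the samples themselves. Lynch [8] identified a gap of this kind in the original argument. His main result [8, Theorem 2.3] is that the goal is nevertheless met by a constant $c$ depending only on $\varepsilon$ and $p$.

We give a simpler proof, based on the following observation. Bias the draws slightly toward the large parts. Then *every individual run* that overestimates $A$ by more than $\varepsilon A$ becomes more probable, by a factor exponential in $c$. The new probabilities still add up to at most 1, so these runs were improbable to begin with. The opposite bias handles underestimates.

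Comparing two distributions run by run is Wald's method for bounding the errors of a sequential test [10], and the exponent we obtain appears in work of Chen [1]. The contribution here is the proof: Wald's comparison, with a linear bias, yields the whole theorem in one chain of inequalities.

Section 2 contains the proof, followed by a separate treatment of cost. Section 3 compares it with earlier proofs, and Section 4 returns to queries.

## 2. Adaptive sampling

Let $a_1,\dots,a_n$ be real numbers in $[0,b]$ with $A=\sum_i a_i>0$, and let $c>0$. The bound $b$ may depend on $n$ in any way.

**Algorithm 1** (Lipton and Naughton).

> $S\leftarrow0$; $m\leftarrow0$
>
> **repeat** draw $j$ uniformly from $\{1,\dots,n\}$, independently of earlier draws; $S\leftarrow S+a_j$; $m\leftarrow m+1$
>
> **until** $S\ge cb$
>
> **return** $nS/m$

From now on, $S$ and $m$ denote the final values. The algorithm halts with probability 1, since an infinite sequence of draws almost surely contains any given index with $a_i>0$ infinitely often.

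For $\lambda>-1$, put

$$\varphi(\lambda)=\ln(1+\lambda)-\frac{\lambda}{1+\lambda}=\int_0^\lambda\frac{u\,du}{(1+u)^2}.$$

The integral shows that $\varphi(\varepsilon)\ge \varepsilon^2/(2(1+\varepsilon)^2)$ for $\varepsilon>0$, and that $\varphi(-\varepsilon)\ge\varphi(\varepsilon)$ for $0<\varepsilon<1$.

**Theorem 2.1.** *For every $\varepsilon>0$,*

$$\mathrm{pr}(|nS/m-A|>\varepsilon A)\le 2e^{-c\varphi(\varepsilon)}.$$

*In particular, if $0\le p<1$ and*

$$c\ge 2\left(1+\frac1\varepsilon\right)^2\ln\frac{2}{1-p},\tag{1}$$

*then $\mathrm{pr}(|nS/m-A|\le\varepsilon A)\ge p$ for all $n$, all $b$, and all $a_1,\dots,a_n\in[0,b]$ that are not all zero.*

**Proof.** Put $x_i=a_i/b\in[0,1]$, and let $\mu$ be the average of the $x_i$. A *run* is a sequence of draws $(j_1,\dots,j_m)$ at the end of which the algorithm halts. It has probability $n^{-m}$, its total $s=\sum_t x_{j_t}$ is at least $c$, and its output is $As/(m\mu)$.

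Take $\lambda=\varepsilon$ and call a run *bad* if $s>(1+\varepsilon)m\mu$, or take $\lambda=-\varepsilon$ and call it *bad* if $s<(1-\varepsilon)m\mu$. (The second case arises only when $\varepsilon<1$.) In either case, a bad run satisfies $\lambda m\mu<\lambda s/(1+\lambda)$.

Now let the same algorithm draw each index $i$ with probability

$$\frac1n\cdot\frac{1+\lambda x_i}{1+\lambda\mu}.$$

These numbers are positive and sum to 1. By convexity, $1+\lambda x\ge(1+\lambda)^x$ for $x\in[0,1]$, and $1+\lambda\mu\le e^{\lambda\mu}$. So the change multiplies the probability of each bad run by

$$\prod_{t=1}^m\frac{1+\lambda x_{j_t}}{1+\lambda\mu}\;\ge\;(1+\lambda)^s e^{-\lambda m\mu}\;\ge\; e^{s\varphi(\lambda)}\;\ge\; e^{c\varphi(\varepsilon)}.\tag{2}$$

Distinct runs are mutually exclusive, so their new probabilities sum to at most 1. Hence the original probabilities of the bad runs sum to at most $e^{-c\varphi(\varepsilon)}$. Adding the two cases completes the proof. □

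Theorem 2.1 contains Lynch's theorem and improves its constant. His proof requires a $\gamma\in(0,1)$ with $(1+1/c)/(1-\gamma)\le1+\varepsilon$ and $(3c+2)/(\gamma c)^2\le1-p$. These conditions force $c>3(1+1/\varepsilon)^2/(1-p)$. Since $\ln y\le y/e$ and $4/e<3/2$, the right side of (1) is less than half of this, for every $\varepsilon$ and $p$.

**Remark.** The stopping rule entered only through the exclusiveness of runs and the inequality $s\ge c$. So for *any* rule that decides when to stop from the draws made so far, the probability of halting with both $S\ge cb$ and $|nS/m-A|>\varepsilon A$ is at most $2e^{-c\varphi(\varepsilon)}$.

### 2.1. The cost of sampling

The proof of the main theorem is complete. Lynch's route to it also produced bounds on the expected cost and on the variance of $m$. To show that these are not lost, we derive them from Wald's two identities [9,10], whose standard proofs we include.

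Suppose that computing $a_i$ costs $g_i\ge0$. Let $G=\sum_i g_i$, and let $\mathbf T$ be the total cost of Algorithm 1. We always have $cb\le S<(c+1)b$. In the *integer case*, where $cb$ and all the $a_i$ are integers as in the inductions of [8], we have $S\le cb+M$ with $M=\max_i a_i-1$.

**Theorem 2.2.** *The expected cost satisfies $cbG/A\le\mathbf E[\mathbf T]\le(c+1)bG/A$. In the integer case, $\mathbf E[\mathbf T]\le(cb+M)G/A$.*

**Proof.** Extend the draws to an infinite independent sequence, and let $I_t$ be the indicator of $m\ge t$. It is determined by $j_1,\dots,j_{t-1}$, so it is independent of $j_t$. Summing nonnegative terms,

$$\mathbf E[\mathbf T]=\sum_{t\ge1}\mathbf E[I_t\,g_{j_t}]=\mathbf E[m]\,G/n.$$

The choice $g_i=a_i$ gives $\mathbf E[S]=\mathbf E[m]A/n$. Thus $\mathbf E[m]$ is finite and $\mathbf E[\mathbf T]=\mathbf E[S]\,G/A$. Now apply the bounds on $S$. □

This recovers [8, Theorem 2.1]. Next, write $Q=\sum_i a_i^2$.

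**Theorem 2.3.** (i) *For every $\varepsilon>0$,*

$$\mathrm{pr}(|nS/m-A|>\varepsilon A)\le(1+1/\varepsilon)^2(c+1)/c^2.$$

(ii) *In the integer case, if $c\ge1$, then*

$$\mathbf{Var}[m]\le\frac{(2cb+M/4)Mn^2}{A^2}+\frac{(cb+M)Qn^2}{A^3}-\frac{(cb+M)n}{A}.$$

**Proof.** Put $\alpha=A/n$ and $D=S-\alpha m=\sum_t I_t(a_{j_t}-\alpha)$. Each term has mean zero given the earlier draws, so the terms are orthogonal. Their second moments are $(Q/n-\alpha^2)\,\mathrm{pr}(m\ge t)$, which have a finite sum. The series therefore converges in $L^2$, and

$$\mathbf E[D^2]=(Q/n-\alpha^2)\,\mathbf E[m]=(Q/A-\alpha)\,\mathbf E[S]\le(c+1)b^2,\tag{3}$$

where the last step uses $Q\le bA$.

If $|nS/m-A|>\varepsilon A$, then $|D|>\varepsilon\alpha m$, and so $cb\le\alpha m+D<(1+1/\varepsilon)|D|$. Markov's inequality for $D^2$ gives (i).

In (ii), $S$ lies in an interval of length $M$, so its standard deviation is at most $M/2$. By (3), that of $D$ is at most $b\sqrt{c+1}\le2cb$. The Cauchy–Schwarz inequality and (3) give

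$$\alpha^2\,\mathbf{Var}[m]=\mathbf{Var}[S-D]\le M^2/4+2cbM+(Q/A-\alpha)(cb+M).$$

Dividing by $\alpha^2$ gives (ii). □

For $c\ge1$, part (ii) implies the bound of [8, Theorem 2.2] term by term. Part (i) shows that $c=1+(1+1/\varepsilon)^2/(1-p)$ also suffices for confidence $p$. As $\varepsilon\to0$, this is asymptotic to $1/((1-p)\varepsilon^2)$, the constant obtained in [8] for Boolean sequences only.

## 3. Comparison to other analyses

Lynch [8] treats the algorithm as a random walk with an absorbing barrier. He differentiates a recurrence for generating functions twice, and bounds the mean and variance of $m$ through three backward inductions. He then applies Chebyshev's inequality and converts the resulting interval for $m$ into one for $nS/m$. None of these steps occurs in the proof of Theorem 2.1.

The shortest earlier route we know passes through sums of fixed length. Watanabe [11] takes it for Boolean sequences; see also the account in [8]. For Algorithm 1 on general sequences, it has four steps:

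1. Use $S<(c+1)b$ to turn an error in $nS/m$ into the statement that $m$ is too small or too large.
2. Express these two events through the partial sums at two deterministic times.
3. Round those times to integers, and absorb the rounding and the overshoot into $c$.
4. Apply a tail inequality to each of the two partial sums.

Our proof omits the first three steps and does not cite the fourth. The two convexity inequalities behind (2) are the ones in the textbook proof of the multiplicative Chernoff bound. Thus the entire argument is about as long as the proof of that one ingredient. The saving comes from the stopping rule: it guarantees a lower bound on $s$, which is exactly what (2) needs, so there is no need to locate $m$.

Dagum, Karp, Luby and Ross [2] gave a threshold of order $\varepsilon^{-2}\ln(2/(1-p))$ for the same stopping rule, with $0<\varepsilon<1$ and with the threshold in place of $S$ in the estimate. Chen [1] argued that their proof was incomplete. He proved that $c>\ln(2/(1-p))/\varphi(\varepsilon)$ suffices for their estimate, using Hoeffding's inequality and a series of calculus lemmas. For Boolean data and an integer threshold the two estimates coincide, and for $\varepsilon<1$ the bound in Theorem 2.1 then follows from his Theorem 2. Huber [4] obtains an exact distribution for the relative error, but he does so by adding randomness to the algorithm.

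The ingredients of (2) are classical. The exponential weight in its second expression underlies Freedman's inequalities for stopped sums [3], and Koufogiannakis and Young [5] use a related inequality for random stopping times. The product on the left is an instance of the betting processes studied by Waudby-Smith and Ramdas [12]. Here that product is just the ratio of two probabilities of one finite run, so no martingale theory is required.

## 4. Estimating queries

Let $R\subseteq\{1,\dots,n\}^r$ be nonempty, and partition it by the values of $j$ chosen coordinates. There are $n^j$ parts, each of size at most $n^{r-j}$. Suppose that a random part can be drawn and counted in time $g(n)\ge1$. For fixed $\varepsilon$ and $p$, Theorems 2.1 and 2.2 give an estimate of $|R|$ with relative error $\varepsilon$ and confidence $p$ in expected time $O(n^r g(n)/|R|)$. This is [8, Theorem 4.1].

Lynch also considers sampling $R$ and its complement together. The remark after Theorem 2.1 applies directly to that stopping rule.

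**Corollary 4.1.** *Let $R\subseteq\{1,\dots,n\}^r$ and $c,\varepsilon>0$. Draw independent uniform tuples until the number of draws in $R$, or the number in its complement, is at least $c$. This takes $m\le2\lceil c\rceil-1$ draws. With probability at least $1-4e^{-c\varphi(\varepsilon)}$, the count that reached $c$, multiplied by $n^r/m$, estimates the size of its set with relative error at most $\varepsilon$.*

**Proof.** Before the last draw, both counts are at most $\lceil c\rceil-1$. An empty set cannot be the one whose count reaches $c$. Apply the remark, with $b=1$, to the indicator sequence of each nonempty one of the two sets, and add the bounds. □

This gives [8, Theorem 4.2]. On structures of bounded degree, a fixed local first-order formula can be tested at a tuple by inspecting boundedly many elements. If drawing an element and retrieving the tuples that contain it take constant time, then $g(n)=O(1)$ for $j=r$, and [8, Theorems 4.4 and 4.5] follow as well.

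## 5. Future work

For $\varepsilon=1/d$, Lipton and Naughton [7] proposed the particular constant $c=d(d+1)/(1-\sqrt p)$. Lynch's theorem does not assert that this value suffices. Substituting it into Theorem 2.3(i) bounds the failure probability by

$$(1-\sqrt p)\left(1+\frac1d+\frac{1-\sqrt p}{d^2}\right),$$

which is at most $1-p$ whenever $\sqrt p\ge(d+1)/(d^2+1)$. Their constant is therefore valid in that range, which includes all $d\ge2$ and $p\ge0.36$. We have not treated the remaining values, and it would be interesting to cover them by an equally short argument.

## References

[1] X. Chen, Inverse sampling for nonasymptotic sequential estimation of bounded variable means, arXiv:0711.2801, 2007.

[2] P. Dagum, R. Karp, M. Luby, S. Ross, An optimal algorithm for Monte Carlo estimation, SIAM J. Comput. 29 (2000) 1484–1496.

[3] D. Freedman, Another note on the Borel–Cantelli lemma and the strong law, with the Poisson approximation as a by-product, Ann. Probab. 1 (1973) 910–925.

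[4] M. Huber, An unbiased estimate for the probability of heads on a coin where the relative error has a distribution independent of the coin, arXiv:1309.5413, 2013.

[5] C. Koufogiannakis, N.E. Young, A nearly linear-time PTAS for explicit fractional packing and covering linear programs, arXiv:0801.1987.

[6] R.J. Lipton, J.F. Naughton, Estimating the size of generalized transitive closures, in: Proceedings of the 15th International Conference on Very Large Databases, 1989, pp. 165–172.

[7] R.J. Lipton, J.F. Naughton, Query size estimation by adaptive sampling, J. Comput. System Sci. 51 (1995) 18–25.

[8] J.F. Lynch, Analysis and application of adaptive sampling, J. Comput. System Sci. 66 (2003) 2–19.

[9] A. Wald, On cumulative sums of random variables, Ann. Math. Statist. 15 (1944) 283–296.

[10] A. Wald, Sequential Analysis, Wiley, New York, 1947.

[11] O. Watanabe, Simple sampling techniques for discovery science, IEICE Trans. E83-D (2000) 19–26.

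[12] I. Waudby-Smith, A. Ramdas, Estimating means of bounded random variables by betting, J. Roy. Statist. Soc. Ser. B 86 (2024) 1–27.
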